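# Differentially Private M-estimation from Hybrid Datasets with Bounded Density Ratio: Nearly Non-private Excess Risk for Every Bounded Contrast

Claude

*Autonomous unpublished manuscript*

## Abstract

Patients who consent to open use of their records are seldom a fair sample of the others. We ask how far such a biased public dataset can lower the price of pure differential privacy (DP). Take any contrast function with values in $[0,1]$ on a finite sample space. Suppose that some non-private estimator reaches expected excess risk $\alpha$ from $k$ records, uniformly over a convex family of distributions. Suppose also that the private distribution lies in this family and is at most $C$ times the unknown public distribution, for a known $C$. We prove that an $\varepsilon$-DP estimator then reaches excess risk $\tilde O(\alpha)$ from $\tilde O(k/\varepsilon)$ private and $\tilde O(Ck)$ public records, where $\varepsilon\le1$ and $\tilde O$ hides only powers of $\log(Ck/\alpha)$. The overhead does not depend on the dimension or on the size of the sample space. Neither convexity of the contrast nor uniform convergence is needed. For $C\ge2$, both sample sizes are optimal in the worst case up to logarithms. The statement fails for non-convex families. The main tool is a private version of the pinning lemma. The mechanism comes from a minimax argument, and we make no claim of computational efficiency.

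**Index Terms:** differential privacy; M-estimators; hybrid datasets; excess risk; pinning lemma

## 1 Introduction

A hospital that lets outside researchers fit models to its records must protect the patients behind them. Differential privacy [1] makes this requirement precise. Its statistical price, however, grows with the dimension. This is so for M-estimators computed from a perturbed histogram [2], and even for optimal private convex optimization [3].

Some patients waive this protection, and their records form a public dataset. It is biased, but it can be reweighted towards the private one [4]. Wang et al. [5] proposed to release a subset of the public records with noisy nearest-neighbor weights, aiming at one method for estimation, regression and classification. Their error bound contains the average distance from a private record to the released subset. For continuous data in dimension $p$ and $n_E$ public records, this distance is typically of order $n_E^{-1/p}$. Their work leads to a basic question: given biased public data, is every M-estimation problem about as easy with privacy as without it?

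Later work answers this question for particular kinds of problems. Public data help in learning VC classes and releasing their averages [6, 7]. A bounded density ratio with respect to a reference distribution suffices for VC classes and for certain classes of controlled complexity [8–10]. These results rest on uniform convergence, which fails for many learnable problems, including stochastic convex optimization [11]. For convex losses, Ghazi et al. [12] obtain rates under approximate DP that depend only logarithmically on the size of a finite sensitive domain. Lower bounds for public-private learning appear in [13, 14]. A general conversion for the different task of distribution learning, under approximate DP, appears in [15].

For an arbitrary contrast there is a generic route, in the spirit of [5, 17, 18]. Among about $2Ck$ public records, some $k$ are distributed as a private sample. One runs the non-private estimator on every subset of size $k$ and picks a result by the exponential mechanism [16]. The standard analysis needs about
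$$k\log(eC)\left(\frac1{\alpha^2}+\frac1{\alpha\varepsilon}\right)$$
private records. For linear queries on a finite domain, the analogous factor $1/\alpha$ was removed only recently [19–21], by arguments that use the linear structure. To our knowledge, nothing comparable was known for a general contrast.

Our main contributions are the following.

(i) For every bounded contrast on a finite sample space, every convex model and a density ratio at most $C$, we remove both polynomial factors in $1/\alpha$. The excess risk grows by a logarithmic factor (Theorem 1).

(ii) We prove a private pinning lemma (Proposition 4), which is the technical core.

(iii) We show that both sample sizes are optimal in the worst case up to logarithms, and that convexity of the model cannot be dropped (Section 4.3).

(iv) For Lipschitz and strongly convex contrasts, we release an unweighted subset of the public dataset whose ordinary M-estimator has nearly optimal, dimension-free error (Section 5).

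The proof treats the identity of a good public subset as hidden advice, worth about $k\log(eC)$ nats. We never try to find this subset. We show instead that a round of private computation allows the advice to be replaced by advice carrying half as much information, at a cost of $2\alpha$ in risk. After logarithmically many rounds no advice is needed.

Several ingredients are borrowed. The non-private pinning lemma is due to Montanari [22] and to Raghavendra and Tan [23]. Section 3.2 uses the information bottleneck [24], its link to strong data processing [25], and the link between Gibbs channels and DP [26]. It also uses a standard density-ratio score [27], information-theoretic generalization bounds [28], and phases on fresh batches as in [29]. Repeated resampling from a posterior is also the device of [30].

Section 2 fixes the setting. Section 3 states the main theorem and constructs private weights. Section 4 proves the theorem and the lower bounds. Section 5 gives applications, and Section 6 concludes.

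## 2 Preliminary

### 2.1 Setting of the problem

The private dataset $D$ consists of $n_D$ independent records from a distribution $P$ on $\mathcal X$. The public dataset $E$ consists of $n_E$ independent records from $Q$, independent of $D$. Both distributions are unknown.

**Notation.** Logarithms are natural unless a base is shown, and $c$ denotes absolute constants. We write $\mu f=\sum_x\mu(x)f(x)$, and $I(\cdot\,;\cdot)$ for mutual information. For non-negative measures let $H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. This metric does not increase under marginalization, and $H^2\le \mathrm{KL}$ for probability measures. Put $\mathrm{kl}(a,b)=a\log(a/b)-a+b$.

**Lemma 1.** *For $a\ge0$ and $b>0$,*
$$(\sqrt a-\sqrt b)^2\le \mathrm{kl}(a,b)\le\big(2+\log^+\tfrac ab\big)(\sqrt a-\sqrt b)^2,\tag{1}$$
$$a\log^2\tfrac ab\le\big(2+\log^+\tfrac ab\big)\mathrm{kl}(a,b),\qquad (a-b)^2\le2\max(a,b)\,\mathrm{kl}(a,b).\tag{2}$$

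**Proof:** Let $t=\sqrt{a/b}$. The lower bound in (1) follows from $\log t\ge1-1/t$. For $t\le1$, the upper bound follows from $\log t\le(t-1)-(t-1)^2/2$. For $t\ge1$, it reads $2(2t-1)\log t-(t-1)(3t-1)\le0$. The left side is concave there and vanishes with its derivative at $t=1$.

With $x=\log(a/b)$, the first part of (2) reads $x^2\le(2+x^+)(x-1+e^{-x})$. This is Taylor's bound for $x\le0$, and it rearranges to $(2+x)e^{-x}\ge2-x$ for $x\ge0$. The second part is Taylor's theorem in $a$. ∎

### 2.2 Differential Privacy

**Definition 1 (Differential Privacy [1]).** *A mechanism is $\varepsilon$-DP if, for every $E$, replacing one record of $D$ changes the probability of any output event by a factor of at most $e^\varepsilon$.*

**Definition 2 (Protocol).** *A protocol makes finitely many steps. Each step reads the next batch of unread private records and the next batch of unread public records. It then emits a symbol from a finite set, through a channel that is $\varepsilon$-DP in the private batch. The batch sizes, the channel and the decision to stop depend only on earlier symbols. The sequence $T$ of symbols is the transcript.*

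**Proposition 1.** *Every randomized function of a transcript is $\varepsilon$-DP.*

**Proof:** A value $t$ of the transcript determines the batches, which are disjoint. Thus $\mathbb P(T=t)$ is a product over steps, and a private record enters at most one factor. ∎

### 2.3 M-estimator

Let $m(x,\theta)$ be a contrast function, with $\theta$ in an arbitrary set $\Theta$. Define the risk, its minimum and the excess risk by
$$M_P(\theta)=P\,m(\cdot,\theta),\qquad \Phi(P)=\inf_\theta M_P(\theta),\qquad \mathcal E_P(\theta)=M_P(\theta)-\Phi(P).$$
Fix $\varepsilon\in(0,1]$, $\alpha\in(0,1/2]$, an integer $k\ge1$ and a real $C\ge1$. We use three conditions.

- **(A1)** $\mathcal X$ is finite and $0\le m\le1$.
- **(A2)** $\mathcal P$ is a convex set of distributions. A possibly randomized estimator $\mathcal A$ satisfies $\mathbb E\,\mathcal E_P(\mathcal A(S))\le\alpha$ for $S\sim P^k$ and every $P\in\mathcal P$.
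- **(A3)** $P\in\mathcal P$ and $P\le CQ$ pointwise.

The main example of $\mathcal P$ is the set of all distributions. The estimator $\mathcal A$ need not minimize the empirical contrast. In an open-consent cohort, $P\le CQ$ holds if the odds of consenting differ by a factor of at most $C$ between any two patients.

## 3 DP M-estimator from Hybrid Datasets

### 3.1 Our DP M-estimator

Put
$$B=2+\log(Ck/\alpha),\qquad \lambda=\log(kB/\alpha).$$

**Theorem 1.** *Assume (A1) and (A2).*

*(a) Let $n_D\ge c\,kB^2\lambda^6/\varepsilon$ and $n_E\ge c\,CkB\lambda^6$. There is an $\varepsilon$-DP mechanism releasing a synthetic dataset $S\in\mathcal X^k$ such that, for all $(P,Q)$ satisfying (A3),*
$$\mathbb E\,\mathcal E_P(\mathcal A(S))\le c\,\alpha\log(B/\alpha).$$

*(b) If $Q$ is known, the same holds without public records once $n_D\ge c\,kB\lambda^3/\varepsilon$.*

The mechanism may depend on $m,\mathcal P,\mathcal A,C,\alpha,\varepsilon$. Our first step is to give it a prior on the *state* $\omega=(P,Q)$.

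**Lemma 2.** *Fix $n_D$ and $n_E$. Suppose that for every finitely supported prior on admissible states, some $\varepsilon$-DP mechanism has average excess risk at most $\delta$. Then one $\varepsilon$-DP mechanism has excess risk at most $\delta$ at every admissible state.*

**Proof:** The $\varepsilon$-DP kernels from $\mathcal X^{n_D}\times\mathcal X^{n_E}$ to $\mathcal X^k$ form a compact convex polytope. The excess risk at each state is affine on it. The minimax theorem gives the claim for every finite set of states, and the finite intersection property gives it for all states. ∎

From now on $\omega$ has a finitely supported prior $\pi$, and all auxiliary random variables take finitely many values.

### 3.2 Algorithm to Get DP Weights

Let $\tau=\alpha/k$ and $R=(1-\tau)P+\tau Q$. Then $\tau Q\le R\le CQ$ and $B=2+\log(C/\tau)$. Let $X\sim R$ and $Y\sim Q$ be test records, independent of everything else given $\omega$.

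For a random variable $V$, write $P_V,Q_V,R_V$ for the conditional means given $V$, and $\pi_V$ for the posterior. The subscript $0$ denotes prior means. The *weight function* given $V$ is
$$w_V=R_V/Q_V\in[\tau,C],$$
set to $1$ where $Q_V=0$.

**Definition 3 (Information about the weights).**
$$G(V)=\mathbb E\,\mathrm{kl}\big(w_V(Y),w_0(Y)\big),\qquad h(V)^2=\mathbb E\Big(\sqrt{w_V(Y)}-\sqrt{w_0(Y)}\Big)^2 .$$
*The conditional versions $G(V|T)$ and $h(V|T)$ use the pair $(w_{V,T},w_T)$ instead.*

By (1), $h^2\le G$. Define the score $L_\omega(w)=R\log w-Qw$. For any function $\varphi_V:\mathcal X\to[\tau,C]$ determined by $V$, conditioning on $V$ gives
$$\mathbb E\big[L_\omega(w_V)-L_\omega(\varphi_V)\big]=\mathbb E\,\mathrm{kl}\big(w_V(Y),\varphi_V(Y)\big).\tag{3}$$
Hence $G(T,V)=G(T)+G(V|T)$. Also $G(V)=\mathbb E\,R\log(w_V/w_0)\le B$.

For $s>0$ define
$$F_s(\pi)=\max_V\,\{s\,G(V)-I(V;\omega)\}\in[0,sB],$$
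where the maximum is over channels from $\omega$ to $V$. The objective is the mean of a continuous function of $\pi_V$, so the maximum is attained by Carathéodory's theorem. When $F_s$ is small, no cheap piece of information improves the weights much. Algorithm 1 makes $F_s$ small.

Fix an integer $J\ge1$, to be chosen later, and put
$$\eta=2^{1-J}B,\qquad c_D=49BJ(J+1/\varepsilon),\qquad c_E=97CJ^2 .$$
A protocol has *cost* $s$ if it always reads at most $c_Ds$ private and $c_Es$ public records. In particular, revealing one public record has cost $1/C$.

**Algorithm 1.** To obtain DP weights at scale $s\ge1$.

*Input:* a prior $\pi$. *Output:* a transcript.

Put $s_j=s(2-j/J)$. For $j=1,\dots,J$:

1. Take a maximizer $V$ for $F_{s_j}(\pi)$. Let $p$ be its law, and let $\varphi_v$ be its weight function at the value $v$.
2. Read $n_1=\lceil48sB(J+1/\varepsilon)\rceil$ private and $n_2=\lceil96sCJ\rceil$ public records, with empirical measures $\hat P$ and $\hat Q$. Put $\hat L(w)=(1-\tau)\hat P\log w+\hat Q(\tau\log w-w)$.
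3. Emit $t$ with probability proportional to $p(t)\exp(s_j\hat L(\varphi_t))$.
4. Replace $\pi$ by the posterior given the emitted symbol alone.

**Proposition 2.** *Algorithm 1 is a protocol of cost $s$. For every $V$ jointly distributed with $\omega$ and its transcript $T$,*
$$h(V|T)^2\le G(V|T)\le \frac{I(V;\omega|T)}s+\eta.\tag{4}$$

**Proof:** The cost is immediate. One private record changes each exponent in Step 3 by at most $2sB/n_1\le\varepsilon/2$, so the step is $\varepsilon$-DP.

Consider phase $j$. Let $\pi$ be its prior, $Z$ the records it reads, and $T$ its symbol. Put $\sigma=s_{j-1}$, $\sigma'=s_j$ and $\vartheta=(\sigma-\sigma')/3=s/(3J)$. We claim that
$$\mathbb E\,F_{\sigma'}(\pi_T)\le F_\sigma(\pi)/2.\tag{5}$$

Let $\Gamma_t=L_\omega(\varphi_t)-L_\omega(w_0)$, and let $\hat\Gamma_t=\hat L(\varphi_t)-\hat L(w_0)$ be its unbiased estimate. The law $\rho_Z$ of $T$ given $Z$ maximizes $\sigma'\sum_t\rho(t)\hat\Gamma_t-\mathrm{KL}(\rho\|p)$ over $\rho$. Compare it with the law of $V$ given $\omega$, and use $\mathbb E\,\mathrm{KL}(\rho_Z\|p)\ge I(T;\omega,Z)$. This gives
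$$F_{\sigma'}(\pi)\le\sigma'\,\mathbb E\hat\Gamma_T-I(T;\omega)-I(T;Z|\omega).\tag{6}$$

For fixed $t$, let $\psi(\omega,t)=\log\mathbb E[e^{\sigma'(\hat\Gamma_t-\Gamma_t)}\mid\omega]$. The Donsker–Varadhan inequality, applied given $\omega$, yields
$$\sigma'\,\mathbb E(\hat\Gamma_T-\Gamma_T)\le I(T;Z|\omega)+\mathbb E\psi(\omega,T).\tag{7}$$

Since $\varphi_t,w_0\ge\tau$, we have $|\tau\log(\varphi_t/w_0)-(\varphi_t-w_0)|\le|\varphi_t-w_0|$. Each independent summand $\xi$ of $\sigma'\hat\Gamma_t$ satisfies $|\xi|\le1$, and hence $\log\mathbb Ee^{\xi-\mathbb E\xi}\le\mathbb E\xi^2$. Therefore
$$\psi(\omega,t)\le\sigma'^2\left(\frac{R\log^2(\varphi_t/w_0)}{n_1}+\frac{Q(\varphi_t-w_0)^2}{n_2}\right).$$

Put $\Delta=\mathbb E\,\mathrm{kl}(w_T(Y),\varphi_T(Y))$. Condition on $T$, so that $R$ and $Q$ become $w_TQ_T$ and $Q_T$. Split both differences at $w_T$ and apply (2). We obtain
$$\mathbb E\psi(\omega,T)\le\sigma'^2\Big(\frac{2B}{n_1}+\frac{4C}{n_2}\Big)\big(G(T)+\Delta\big)\le\vartheta\big(G(T)+\Delta\big).$$
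By (3), $\mathbb E\Gamma_T=G(T)-\Delta$. Since $\vartheta\le\sigma'$, inequalities (6) and (7) give
$$F_{\sigma'}(\pi)\le(\sigma'+\vartheta)G(T)-I(T;\omega).\tag{8}$$

We use (8) twice. First, follow $T$ by an optimal channel for $\pi_T$. The chain rules for $G$ and $I$ give
$$\sigma'G(T)-I(T;\omega)+\mathbb EF_{\sigma'}(\pi_T)\le F_{\sigma'}(\pi),$$
so $\mathbb EF_{\sigma'}(\pi_T)\le\vartheta G(T)$. Second,
$$F_\sigma(\pi)\ge\sigma G(T)-I(T;\omega)\ge2\vartheta G(T)+F_{\sigma'}(\pi)\ge 2\vartheta G(T).$$
This proves (5).

After $J$ phases, the full transcript satisfies $\mathbb EF_s(\pi_T)\le2^{-J}\cdot2sB=s\eta$. Apply the definition of $F_s$ to each posterior and average to get (4). ∎

When $Q$ is known, $G(V|T)=I(V;X|T)$, and (4) is all that the proof of Theorem 1 needs. When $Q$ is unknown, side information can also help to predict $X$ by improving the estimate of $Q$. More public records remove that advantage, but revealing them can destroy (4). The next section obtains both properties at the same time.

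## 4 Optimal Subset of the Public Dataset as Hidden Advice

### 4.1 Information and Cost Tradeoff

Let $U$ be a random variable, the *advice*, jointly distributed with $\omega$. Unread records are independent of $U$ given $\omega$. A protocol may depend on the joint law of $(\omega,U)$, but it never sees $U$. For any transcript $T$,
$$I(U;\omega|T)=I(U;\omega)-I(U;T).\tag{9}$$
We show that whenever $U$ helps to predict $X$, some protocol learns about $U$ at a comparable rate per unit of cost.

For a random variable $V$, put $g(V)^2=\mathbb EH^2(R_V,R_0)$. Let $d(V)$ be the distance $H$ between the law of $(V,Y)$ and the product of its marginals. Then $g(V)^2\le I(V;X)\le I(V;\omega)$ and $d(V)^2\le I(V;Y)$.

**Lemma 3.** $\ |g(V)-h(V)|\le\sqrt C\,d(V)$ *and* $\ I(V;X)\le2B\,g(V)^2+4C\,I(V;Y)$.

**Proof:** Let $p$ be the law of $V$. The quantities $g(V)$ and $h(V)$ are the distances from the measure $p(v)R_v(y)$ to $p(v)w_0(y)Q_0(y)$ and to $p(v)w_0(y)Q_v(y)$, respectively. These last two measures are within $\sqrt C\,d(V)$ of each other. This proves the first claim.

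For the second, fix $(v,y)$ and write $a,b,q,q_0$ for $R_v,R_0,Q_v,Q_0$ at $y$. If $\log(a/b)\le2+2\log(C/\tau)$, then (1) gives $\mathrm{kl}(a,b)\le2B(\sqrt a-\sqrt b)^2$. Otherwise
$$\log(q/q_0)\ge\log(a/b)-\log(C/\tau)\ge\max\{2,\tfrac12\log(a/b)\},$$
and so
$$\mathrm{kl}(a,b)\le a\log(a/b)\le2Cq\log(q/q_0)\le4C\,\mathrm{kl}(q,q_0).$$
Sum over $y$ and average over $v$. ∎

**Lemma 4.** *Let $T$ be a transcript, and let $E'$ be a block of $n'$ further public records. Put $\iota=I(U;T,E')$. Draw $U'$ from the conditional law of $U$ given $(T,E')$, independently of everything else. Then*

1. $I(U';\omega)\le\iota$ *and* $I(U';\omega|T)\le\iota$;
2. *the laws of $(U,T,Y)$ and $(U',T,Y)$ are within $\sqrt{\iota/n'}$ in $H$;*
3. $h(U)\le h(U|T)+h(U')+h(U'|T)+2\sqrt{C\iota/n'}$.

**Proof:** The triples $(U',T,E')$ and $(U,T,E')$ have the same law, and $U'$ is independent of $\omega$ given $(T,E')$. Thus $I(U';\omega,T,E')=\iota$, which gives claim 1.

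The records $Y_i$ of $E'$ are independent given $(\omega,T)$. Hence
$$\sum_iI(U';Y_i|\omega,T)\le I(U';E'|\omega,T)\le\iota,$$
and some term is at most $\iota/n'$. That term is the KL divergence of the law of $(\omega,T,U',Y_i)$ from the law of $(\omega,T,U',Y)$. Moreover, $(U',T,Y_i)$ has the law of $(U,T,Y)$. Marginalizing out $\omega$ proves claim 2.

For $V\in\{U,U'\}$ and $*\in\{\omega,T,0\}$, define the measure
$$\nu_V^*(v,y)=\mathbb E\big[w_*(Y)\,\mathbb 1\{V=v,\,Y=y\}\big].$$
Then $H(\nu_V^\omega,\nu_V^0)=h(V)$. If the value of $T$ is kept as a third coordinate, the distance between $\nu_V^\omega$ and $\nu_V^T$ is exactly $h(V|T)$. Hence $H(\nu_V^\omega,\nu_V^T)\le h(V|T)$. In the same way, claim 2 and $w_*\le C$ give $H(\nu_U^*,\nu_{U'}^*)\le\sqrt{C\iota/n'}$ for $*\in\{T,0\}$. Claim 3 is the triangle inequality along
$$\nu_U^\omega,\quad \nu_U^T,\quad \nu_{U'}^T,\quad \nu_{U'}^\omega,\quad \nu_{U'}^0,\quad \nu_U^0 .\qquad∎$$

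**Proposition 3.** *Let $r\ge1$ be an integer, $N=2^r$ and $\gamma=I(U;\omega)/N$. At least one of the following holds.*

*(i) $I(U;X)\le290\,B(r+1)^2(\gamma+\eta)$.*

*(ii) For some $s\ge1/C$, a protocol of cost $s$ has $I(U;T)>\gamma s$.*

**Proof:** Suppose that (ii) fails. Revealing one public record then shows that $C\,I(U;Y)\le\gamma$.

Let $T_0$ be empty. For $i=0,\dots,r$, obtain $T_{i+1}$ by appending to $T_i$ a run of Algorithm 1 at scale $2^i$, started from the current posterior. Let $E_i$ be a block of $\lceil C2^i\rceil$ fresh public records. This block is used only in the analysis and is not part of later transcripts. The pair $(T_{i+1},E_i)$ is the transcript of a protocol of cost $3\cdot2^i$, so
$$I(U;T_{i+1},E_i|T_i)\le I(U;T_{i+1},E_i)\le3\gamma2^i .$$

Apply Lemma 4 conditionally on $T_i$, and average with Minkowski's inequality. If $U_i'$ denotes the resampled advice, then
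$$h(U|T_i)\le h(U|T_{i+1})+h(U_i'|T_i)+h(U_i'|T_{i+1})+2\sqrt{3\gamma}.$$

By (4) and claim 1 of Lemma 4, $h(U_i'|T_{i+1})^2\le3\gamma+\eta$. For $i\ge1$, the transcript $T_i$ ends with a run at scale $2^{i-1}$, so likewise $h(U_i'|T_i)^2\le6\gamma+\eta$. For $i=0$, Lemma 3 and claims 1 and 2 give
$$h(U_0')\le g(U_0')+\sqrt C\,d(U_0')\le\sqrt{3\gamma}+\sqrt C\Big(\sqrt{3\gamma/C}+d(U)\Big)\le(2\sqrt3+1)\sqrt\gamma .$$
In every case,
$$h(U|T_i)\le h(U|T_{i+1})+10\sqrt{\gamma+\eta}.$$

Finally, (4) and (9) give $h(U|T_{r+1})^2\le\gamma+\eta$. Summing over $i$ yields $h(U)\le11(r+1)\sqrt{\gamma+\eta}$. By Lemma 3, $g(U)\le12(r+1)\sqrt{\gamma+\eta}$, and
$$I(U;X)\le288B(r+1)^2(\gamma+\eta)+4\gamma .$$
This implies (i). ∎

**Proposition 4 (Private pinning).** *Let $N=2^r$ with $r\ge1$. For every joint law of $(\omega,U)$, there is a protocol of cost $(r+1)N$ whose transcript satisfies*
$$I(U;X|T)\le300\,B(r+1)^2\left(\frac{I(U;\omega)}N+\eta\right).$$

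**Proof:** Given the current transcript $t$, let $K_t=I(U;\omega|T=t)$, and let $z$ be the cost spent so far. Stop if $z\ge rN$, or if alternative (i) holds for the conditional law of $(\omega,U)$. Otherwise run the protocol of alternative (ii), and repeat. Each run costs at least $1/C$, so the process ends after boundedly many runs.

By (9), after a run of cost $s$ the expected new value of $K$ is less than
$$K_t(1-s/N)\le K_te^{-s/N}.$$
Since $K\ge0$, this forces $s<N$. The total cost is therefore at most $(r+1)N$. It also shows that $K_te^{z/N}$ is a supermartingale. At termination,
$$\mathbb E\big[K_T\,\mathbb 1\{z\ge rN\}\big]\le e^{-r}I(U;\omega)\le I(U;\omega)/N .$$
On the event $z\ge rN$, use $I(U;X|T=t)\le K_t$. On its complement, use (i). Averaging, with $\mathbb EK_T\le I(U;\omega)$, gives the result. ∎

### 4.2 Algorithm and Proof of Theorem 1

Let $r$ be the least positive integer with $2^r\ge600kB(r+1)^2$, and put
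$$J=\big\lceil\log_2\big(1200B^2(r+1)^2/\alpha^2\big)\big\rceil,\qquad \ell=\big\lceil\log_2(3B/\alpha^2)\big\rceil .$$
Then $r,J,\ell\le c\lambda$ and $N=2^r\le ckB\lambda^2$. With these choices, Proposition 4 gives
$$I(U;X|T)\le\frac{I(U;\omega)}{2k}+\frac{\alpha^2}2.\tag{10}$$

**Algorithm 2.** To obtain the DP synthetic dataset for a given prior.

*Input:* $D$, $E$ and the prior $\pi$. *Output:* $S\in\mathcal X^k$.

1. Reveal the first $n_0=\lceil2Ck+8C\log(1/\alpha)\rceil$ public records, and call this transcript $W_0$.
2. For $j=0,\dots,\ell-1$, run the protocol of Proposition 4 for the conditional law of $(\omega,U_j)$ given $W_j$. Append its transcript to form $W_{j+1}$.
3. Release $k$ independent draws from $P_{W_\ell}$.

The advice variables are defined as follows. The algorithm uses their laws but never their values.

- Accept each record $y$ of $W_0$ independently with probability $P(y)/(CQ(y))$. Let $U_0$ be the set of positions of the first $k$ accepted records, or a failure symbol if there are fewer than $k$.
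- Let $U_{j+1}$ consist of $k$ independent draws from $R_{U_j,W_{j+1}}$, made independently of everything else given $(U_j,W_{j+1})$.

**Proof of Theorem 1:** By Lemma 2 it suffices to bound the average excess risk of Algorithm 2. The algorithm is $\varepsilon$-DP by Proposition 1. It reads at most
$$\ell(r+1)Nc_D\le ckB^2\lambda^6/\varepsilon$$
private records and at most
$$n_0+\ell(r+1)Nc_E\le cCkB\lambda^6$$
public records.

Write $\beta(V)=\mathbb E\,\Phi(P_V)$ for the Bayes risk given $V$. It does not increase when more information is given. It is also at most $\mathbb EM_P(\hat\theta)$ for every $\hat\theta$ computed from $V$ and independent randomness.

*The initial advice.* Given $\omega$, the number of accepted records is binomial with mean $n_0/C$. By Chernoff's bound, it is below $k$ with probability at most $\alpha$. On success, the first $k$ accepted records have law $P^k$, and we can apply $\mathcal A$ to them. Hence
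$$\beta(U_0,W_0)\le\mathbb E\Phi(P)+2\alpha.\tag{11}$$
Since $n_0\le8Ck/\alpha$, we also have
$$I(U_0;\omega|W_0)\le\log\Big(1+\tbinom{n_0}k\Big)\le3kB .$$

*Each round halves the information.* Put $\kappa_0=3B$ and $\kappa_{j+1}=(\kappa_j+\alpha^2)/2$. Suppose that $I(U_j;\omega|W_j)\le k\kappa_j$. Apply (10) for each value of $W_j$ and average. This gives
$$I(U_j;X|W_{j+1})\le\kappa_{j+1}.\tag{12}$$
Given $(U_j,W_{j+1})$, the entries of $U_{j+1}$ are independent of $\omega$ and of each other, and each has the conditional law of $X$. Therefore
$$I(U_{j+1};\omega|W_{j+1})\le I(U_{j+1};U_j|W_{j+1})\le k\,I(U_j;X|W_{j+1})\le k\kappa_{j+1}.$$
By induction, (12) holds for all $j<\ell$. Moreover $\kappa_\ell\le 2^{-\ell}\kappa_0+\alpha^2\le2\alpha^2$.

*Each round adds at most $2\alpha$ to the risk.* Let $V=(U_j,W_{j+1})$. Since $\mathcal P$ is convex, $P_V\in\mathcal P$. The conditional law $R_V^k$ of $U_{j+1}$ is within $k\tau=\alpha$ of $P_V^k$ in total variation. Also, $U_{j+1}$ is independent of $\omega$ given $V$. Thus (A2), applied to $P_V$, gives
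$$\mathbb EM_P(\mathcal A(U_{j+1}))=\mathbb EM_{P_V}(\mathcal A(U_{j+1}))\le\beta(V)+2\alpha .$$
It follows that
$$\beta(U_{j+1},W_{j+1})\le\beta(U_j,W_j)+2\alpha.\tag{13}$$

*The last advice is not needed.* By (12) and Pinsker's inequality, the expected total variation distance between $R_{U_{\ell-1},W_\ell}$ and $R_{W_\ell}$ is at most $\alpha$. For the corresponding means of $P$, it is at most $\alpha+2\tau\le3\alpha$. The function $\Phi$ is 1-Lipschitz in total variation, so (11) and (13) give
$$\beta(W_\ell)\le\beta(U_{\ell-1},W_\ell)+3\alpha\le\mathbb E\Phi(P)+(2\ell+3)\alpha .$$
Applying (A2) once more, to $P_{W_\ell}$, gives
$$\mathbb E\,\mathcal E_P(\mathcal A(S))\le(2\ell+4)\alpha .$$
This proves part (a).

For part (b), all states share the same $Q$, and the mechanism simulates the public records itself. Now $G(U|T)=I(U;X|T)$. By (4) and (9), a single run of Algorithm 1 at scale $2k$ already gives (10). Use it in Step 2 in place of Proposition 4. The number of private records becomes $2k\ell c_D\le ckB\lambda^3/\varepsilon$. ∎

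### 4.3 Lower Bounds

Let $e_x$ denote the coordinate vectors of $\mathbb R^{\mathcal X}$. We use two contrasts:

- the quadratic contrast $\|\theta-e_x\|^2/2$ on the probability simplex;
- the linear contrast $1-\theta_x$ on the non-negative part of the unit ball.

Without privacy, $k$ records give excess risks $O(1/k)$ and $O(1/\sqrt k)$, respectively, for every $P$.

**Theorem 2.** *Let $C\ge2$ and $k\ge2$ be integers. Suppose that*

*(a) $\varepsilon n_D\le(k\log C)/6$, or*

*(b) $n_E\le Ck/4$.*

*Then there is a finite $\mathcal X$ on which every $\varepsilon$-DP estimator has, for some $P\le CQ$, expected excess risk at least $1/(8k)$ for the quadratic contrast. The same holds with $1/(8\sqrt k)$ for the linear contrast. In case (a), $Q$ can be fixed and known.*

**Proof:** We take $P$ uniform on a random set $\Sigma$ of $k$ points. Let $\chi$ be the cosine of the angle between the output $\theta$ and $P$, with $\chi=0$ if $\theta=0$. The two excess risks are at least $(1-\chi^2)/(2k)$ and $(1-\chi)/\sqrt k$. It therefore suffices to show that $\mathbb E\chi^2\le3/4$. Draw $Z\in\mathcal X$ with probabilities $\theta_x^2/\|\theta\|^2$, or uniformly if $\theta=0$. Then $Z$ is $\varepsilon$-DP.

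(a) Let $\mathcal X=[k]\times[C]$, let $Q$ be uniform, and let $\Sigma=\{(i,\sigma_i):i\in[k]\}$ with independent uniform $\sigma_i$. Let $N_i$ count the private records in block $i$. Form $D^{(i)}$ by replacing these records with independent draws from $P$ conditioned on the other blocks. Then $N_i$, $\sigma_i$ and $(D^{(i)},E)$ are independent.

Let $q_i$ be the probability that $Z$ falls in block $i$ on input $D^{(i)}$. Group privacy gives
$$\mathbb P\big(Z=(i,\sigma_i)\big)\le\frac{q_i}C\,\mathbb Ee^{\varepsilon N_i},\qquad \mathbb P(Z\text{ in block }i)\ge q_i\,\mathbb Ee^{-\varepsilon N_i}.$$
Since $N_i$ is binomial, $\mathbb Ee^{\varepsilon N_i}\le e^{2\varepsilon n_D/k}$ and $\mathbb Ee^{-\varepsilon N_i}\ge e^{-\varepsilon n_D/k}$. Summing over $i$,
$$\mathbb P(Z\in\Sigma)\le C^{-1}e^{3\varepsilon n_D/k}\le C^{-1/2}<3/4.\tag{14}$$
By the Cauchy–Schwarz inequality, $\chi^2\le\mathbb P(Z\in\Sigma\mid\theta,\Sigma)$, which completes this case.

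(b) Let $\mathcal X=\{0,1,\dots,N'\}$, and let $\Sigma$ be a uniform $k$-subset of $\{1,\dots,N'\}$. Put $Q=P/C+(1-1/C)\delta_0$. The part $\Sigma_E$ of $\Sigma$ seen in $E$ has $\mathbb E|\Sigma_E|\le k/4$. Comparing $D$ with a fixed private dataset gives
$$\mathbb P(Z\in\Sigma\setminus\Sigma_E)\le e^{\varepsilon n_D}\frac{k}{N'-k},$$
which is at most $1/8$ for large $N'$. Applying Cauchy–Schwarz separately on $\Sigma_E$ and on $\Sigma\setminus\Sigma_E$ gives
$$\mathbb E\chi^2\le2\,\mathbb E|\Sigma_E|/k+2\,\mathbb P(Z\in\Sigma\setminus\Sigma_E)\le3/4.\qquad∎$$

**Remark (Convexity of $\mathcal P$ is needed).** Take the family in case (a), with $j^2$ blocks and $C=2$. Let $\theta$ range over sets of $j$ points, and let $m(x,\theta)=\mathbb 1\{x\notin\theta\}$. A sample of size $4j$ contains $j$ distinct support points, except with probability at most $2^{4j}j^{-3j}$. So for large $j$, the risk bound in (A2) holds on this non-convex family with $k=4j$ and $\alpha=j^{-3}$.

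Now apply (14) to a uniform element $Z$ of the output $\theta$. Every $\varepsilon$-DP estimator with $\varepsilon n_D\le j^2(\log2)/6$ has worst-case excess risk at least $1/(4j)$. The conclusion of Theorem 1 therefore fails. In particular, the theorem cannot be proved by imitating $\mathcal A$ on the true distribution alone.

## 5 Application

### 5.1 Convex M-estimators and the Subset to Release

In this subsection $\mathcal X$ is any measurable space, and $\Theta\subset\mathbb R^d$ is compact and convex with diameter at most $1$. The contrast is measurable in $x$, and convex and 1-Lipschitz in $\theta$. Put
$$k_*=\min\{\varepsilon n_D,\ n_E/C\},$$
and let $\tilde O$ hide constants and powers of $\log(3Cn_D)$.

**Corollary 1.** *There is an $\varepsilon$-DP estimator with expected excess risk $\tilde O(k_*^{-1/2})$ for all $P\le CQ$. If the contrast is also 1-strongly convex, the bound is $\tilde O(1/k_*)$. Neither bound depends on $d$.*

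**Proof:** Subtract $\min_\theta m(x,\theta)$, so that $0\le m\le1$. Condition (A2) holds for all distributions with $\alpha=c/\sqrt k$, by stochastic gradient descent. In the strongly convex case it holds with $\alpha=c/k$, by empirical minimization [11].

The functions $m(x,\cdot)$ are equi-Lipschitz on a compact set. Hence $\mathcal X$ splits into finitely many measurable cells, on each of which they differ by at most $\alpha$ in supremum norm. Replace every record by a fixed representative of its cell. This preserves privacy and the inequality $P\le CQ$, and it changes excess risks by at most $2\alpha$.

Apply Theorem 1 with $k=\lfloor k_*/(c\log^8(3Cn_D))\rfloor$. If this $k$ is too small for $\alpha\le1/2$, the bound is trivial. ∎

After rescaling its two contrasts, Theorem 2 shows that both rates are optimal up to logarithms, for $C\ge2$ and large $d$.

We now return to the form of release in [5]. Let $\hat\theta(S)$ be the ordinary M-estimator on a dataset $S$, and let $\theta^*$ minimize $M_P$.

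**Corollary 2.** *In the strongly convex case, suppose that the $k$ in the preceding proof is large enough that $\alpha\le1/2$. Then an $\varepsilon$-DP mechanism releases an unweighted subset $S$ of $k$ public records such that, for all $P\le CQ$,*
$$\mathbb E\|\hat\theta(S)-\theta^*\|^2=\tilde O\left(\frac1{\varepsilon n_D}+\frac C{n_E}\right).$$

**Proof:** Let $\tilde\theta$ be the estimator of Corollary 1. Release the $k$-subset $S$ of $E$ that minimizes $\|\hat\theta(S)-\tilde\theta\|$. This is post-processing.

As in Section 4.2, except with probability $\alpha$, rejection sampling gives a subset $S_0$ of $E$ with law $P^k$. Then
$$\|\hat\theta(S)-\theta^*\|\le2\|\tilde\theta-\theta^*\|+\|\hat\theta(S_0)-\theta^*\| .$$
Strong convexity gives $\|\theta-\theta^*\|^2\le2\mathcal E_P(\theta)$, which bounds both terms in mean square. The failure event contributes at most $\alpha$. ∎

### 5.2 Datasets without Open Consent

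Theorem 1 also applies when nobody consents. Let $Q$ be uniform on $\mathcal X$ and let $C=|\mathcal X|$. By part (b), every problem satisfying (A1) and (A2) has an $\varepsilon$-DP estimator with excess risk $c\alpha\log(B/\alpha)$ from
$$n_D=c\,\frac{k\,\big(2+\log(k|\mathcal X|/\alpha)\big)}{\varepsilon}\,\lambda^3$$
records. Here $\lambda$ depends on $|\mathcal X|$ only through $\log\log|\mathcal X|$. The generic bound in Section 1 is larger by at least a factor $1/\alpha$, up to logarithms.

Suppose instead that covariates are public and only a response with $q$ possible values is sensitive. Attaching uniform random responses to the covariates produces public records with $P\le qQ$. Part (a) then protects the responses in every problem satisfying (A1) and (A2), using $k(q+1/\varepsilon)$ records up to powers of $\log(qk/\alpha)$.

## 6 Discussion and Conclusion

We studied how a biased public dataset can be used to estimate from a private one. For a bounded contrast on a finite sample space, a convex model and a bounded density ratio, the answer does not depend on the form of the contrast. Up to logarithms, $n_D$ private and $n_E$ public records are worth $\min\{\varepsilon n_D,n_E/C\}$ unprotected records from the private distribution. For $C\ge2$ this rate of exchange cannot be improved in general.

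The result has limitations. The mechanism is not explicit, because Lemma 2 combines Bayesian protocols by a minimax argument, and we have not optimized the powers of the logarithms. Unlike the release in [5], ours is tailored to a contrast chosen in advance and needs the overlap condition (A3). If a group of patients never consents, part (a) does not apply.

Two questions remain open. One is whether the factor $\log(B/\alpha)$ in the excess risk can be removed. The other is whether, for a general contrast, the synthetic dataset can always be taken to be a subset of the public records. We proved such a subset release only in the strongly convex case.
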